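# Convergence of BDDC on Shape-Regular Tetrahedral Meshes without Quasi-Uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balancing Domain Decomposition by Constraints (BDDC) is analyzed for scalar second order elliptic problems in three dimensions, on shape-regular tetrahedral meshes with arbitrary grading. The elements have fixed degree, the substructures are unions of cells of a shape-regular coarse mesh, and the weights are the usual diagonal ones. The constraints are integral means over coarse faces or, when the coefficient jumps between substructures, integral means over coarse edges and values at coarse vertices. The main result replaces $1+\log(H/h)$ in the classical estimate by an entropy $\Lambda$ of the subdivision of the coarse edges. It gives $\kappa\le C\Lambda^2\le C(1+\log n_E)^2$, where $n_E$ is the largest number of mesh segments on a coarse edge, however small the elements are. For tetrahedral substructures and no coefficient jumps, a lower bound of the same form holds with the entropy of the interior edges. Without jumps, every bisection mesh with $n$ elements can also be divided into substructures of $O(m)$ elements, with $O(n/m)$ coarse unknowns in total, so that $\kappa\le C(1+\log m)^2$.

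**Keywords.** BDDC, iterative substructuring, graded meshes, adaptive refinement, Hardy inequality, lower bounds

**AMS Subject Classification.** 65N55, 65F10, 65N30, 65N50

## 1 Introduction

Our aim is to free the three-dimensional theory of BDDC from the assumption that the mesh is quasi-uniform, and to find the quantity that then controls the condition number. The method itself is not changed. We treat the two-level method for scalar second order problems on tetrahedral meshes.

BDDC was introduced by Dohrmann [6]. Mandel and Dohrmann [12] proved the estimate

$$\kappa\le C\left(1+\log^2(H/h)\right), \tag{1}$$

which in three dimensions needs only one mean value per face [12, Theorem 9]. Mandel, Dohrmann, and Tezaur [13] sharpened the algebraic theory and connected it with FETI-DP, for which Klawonn, Widlund, and Dryja [10] had obtained (1) independently of coefficient jumps. Badia, Martín, and Nguyen [1] lowered $H$ by placing constraints on smaller pieces of the interface. Constraints computed from eigenproblems can enforce a prescribed condition number, but their number depends on the problem; see Pechstein and Dohrmann [15]. Brenner and Sung [5] and Brenner and He [4] showed that the squared logarithm is attained by particular substructuring methods on model meshes.

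The standard three-dimensional theory [20] assumes that the mesh is quasi-uniform in each substructure. Toselli and Vasseur [19] treated special families of geometrically refined $hp$ meshes, and Takacs and Tyoler [18] treated isogeometric adaptivity by subdivision of patches. Kůs and Šístek [11] studied BDDC on adaptive meshes computationally. On a general graded mesh, the natural reading of (1) takes $h$ to be the smallest element size. But then $H/h$ can be exponentially large in the number of unknowns, and (1) is no longer a polylogarithmic bound.

We attach to each coarse edge $e$ a number $\Lambda(e)$, equal to one plus the largest entropy of the relative lengths of a run of consecutive mesh segments on $e$. Let $\Lambda$ be the maximum over all coarse edges, and $n_E$ the largest number of segments on one. For shape-regular coarse and fine meshes, with the standard weights and constraints of Section 3.2, we prove

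$$\kappa\le C\Lambda^2\le C(1+\log n_E)^2 . \tag{2}$$

This contains (1) and can improve it by an unbounded factor. For example, geometric refinement of a quasi-uniform mesh toward a point leaves the order of the bound unchanged, whatever the number of levels, even if the point lies on a coarse edge.

The entropy is also necessary. For tetrahedral substructures without coefficient jumps, every interior edge forces $\kappa\ge c\Lambda(e)^2$. The same lower bound holds for the largest eigenvalue with *any* weight matrices allowed in [12] and *any* bounded number of constraints per substructure. Finally, for bisection meshes without coefficient jumps, we construct substructures of prescribed maximal size with a coarse problem and a condition number bound of the same order as on a uniform mesh. We have not found these results in the literature.

Estimate (2) is a substructuring counterpart of a theorem of Bank and Scott [2], who bounded the condition number of the scaled stiffness matrix in three dimensions in terms of the number of unknowns alone. Our main tool is a Hardy inequality near an edge, proved on a tree under a packing condition of Carleson type. Hardy inequalities on trees are classical [8]. The face cutoff follows Dryja, Smith, and Widlund [7], the treatment of jumps follows [10], and the use of unions of coarse cells follows [1].

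Section 2 recalls the algebraic form of BDDC. Section 3 states the assumptions and defines the entropy. Section 4 contains the inequalities on one coarse cell, from which the upper bound is derived in Section 5. That section also proves the lower bounds. Section 6 constructs the substructures for bisection meshes.

## 2 Abstract BDDC preconditioner

### 2.1 Definition of the preconditioner

Let $V_h$ be the space of global vectors of degrees of freedom (dofs), $X_i$ the space of dof vectors of substructure $i=1,\dots,N$, and $R_i:V_h\to X_i$ the restriction. We regard $V_h$ as a subspace of $X=X_1\times\dots\times X_N$. The substructure stiffness matrices $K_i$ define

$$a(w,z)=\sum_{i=1}^N w_i^TK_iz_i,\qquad |w|_a^2=a(w,w).$$

The other components are as in [12].

- $P$ is the $a$-orthogonal projection of $V_h$ onto the vectors that vanish at all interface dofs, and $V=(I-P)V_h$. The vector $(I-P)v$ has the least energy among those with the interface values of $v$.

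- $C_i$ are the constraint matrices and $R_{ci}$ the restrictions of the coarse dofs. We assume that
$$\widetilde X=\{w\in X:\ \exists u_c\ \forall i:\ C_iw_i=R_{ci}u_c\}$$
contains $V_h$, and that $a$ is positive definite on $\widetilde X$.

- $W_i:X_i\to X_i$ are weight matrices, not necessarily diagonal, with
$$\sum_{i=1}^N R_i^TW_iR_i=I. \tag{3}$$

Put $Ew=\sum_iR_i^TW_iw_i$ and $\bar E=(I-P)E:\widetilde X\to V$. The preconditioner $M:V'\to V$ is given by

$$M\psi=\bar Ew,\qquad w\in\widetilde X:\quad a(w,z)=\langle\psi,\bar Ez\rangle\quad\forall z\in\widetilde X. \tag{4}$$

Splitting $\widetilde X$ into the spaces $\ker C_i$ and their $a$-orthogonal complement turns (4) into the substructure and coarse corrections of [12, Theorem 2].

### 2.2 The extreme eigenvalues

Let $S:V\to V'$ be the operator of $a$. Denote the extreme eigenvalues of $MS$ by $\lambda_{\min}$ and $\lambda_{\max}$, and their ratio by $\kappa$. If $V=\{0\}$, put $\kappa=1$.

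**Theorem 1 (cf. [13, 14])** *It holds that $\lambda_{\min}\ge1$ and*

$$\lambda_{\max}=\sup_{w\in\widetilde X}\frac{|\bar Ew|_a^2}{|w|_a^2},\qquad \langle\psi,M\psi\rangle=\sup_{w\in\widetilde X}\frac{\langle\psi,\bar Ew\rangle^2}{|w|_a^2}. \tag{5}$$

**Proof.** The second identity follows from (4). So does $MS=\bar E\bar E^*$, with the adjoint taken in $a$, and this gives the first identity. For $v\in V$, (3) gives $\bar Ev=v$. Hence $|v|_a^2=a(\bar E^*v,v)\le|\bar E^*v|_a|v|_a$, and $\lambda_{\min}\ge1$. ∎

## 3 Formulation for graded meshes

### 3.1 The problem and the assumptions

The following assumptions hold in the rest of the paper.

- $\Omega\subset\mathbb R^3$ is a bounded connected Lipschitz polyhedron.

- $\mathcal T_H$ is a conforming mesh of $\Omega$ by closed tetrahedra $T$, called *cells*, with diameters $H_T$. Its faces, edges, and vertices are called *coarse*.

- $\mathcal T_h$ is a conforming refinement of $\mathcal T_H$ by closed tetrahedra $\tau$, called *elements*, with diameters $h_\tau$.

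- In both meshes, the ratio of diameter to inradius is at most $\gamma$. Neither mesh is assumed to be quasi-uniform, globally or within a cell.

- $V_h$ is the Lagrange space of degree $p$ on $\mathcal T_h$ with zero values on $\partial\Omega$, and $\varphi_x$ is the basis function of the node $x$.

- Each cell is assigned to one substructure, and $\Omega_i$ is the union of the cells of substructure $i$. The space $X_i$ consists of the restrictions of $V_h$ to $\Omega_i$. No condition is placed on the shape of $\Omega_i$.

- $a(w,z)=\sum_i\int_{\Omega_i}\alpha\nabla w_i\cdot\nabla z_i$, where $\alpha(x)$ is a symmetric matrix and, for some numbers $\rho_i>0$,
$$\rho_i|\xi|^2\le\xi^T\alpha(x)\xi\le\beta\rho_i|\xi|^2\quad\text{a.e. in }\Omega_i. \tag{6}$$

By "no coefficient jumps" we mean that (6) holds with all $\rho_i=1$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\approx$, depend only on $\gamma$, $\beta$, and $p$. We write $\|\cdot\|_{0,D}$ for the $L^2$ norm, $|\cdot|_{1,D}$ for the $H^1$ seminorm, and $\bar g_D$ for the integral mean of $g$ over $D$. The Lagrange space on a cell, without boundary conditions, is $V_h(T)$.

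In either mesh, the tetrahedra at a vertex are bounded in number and connected through faces containing that vertex. So tetrahedra that touch have comparable diameters. Let $h$ be the continuous piecewise linear function whose value at each vertex of $\mathcal T_h$ is the largest diameter of an element containing it. Then

$$h\approx h_\tau\ \text{ on }\tau,\qquad|\nabla h|\lesssim1. \tag{7}$$

In particular, $h$ is uniformly Lipschitz on convex subsets of $\overline\Omega$. For a finite element function $v$, with sums over the nodes of $\tau$,

$$\|v\|_{0,\tau}^2\approx h_\tau^3\sum_xv(x)^2,\qquad|v|_{1,\tau}^2\approx h_\tau\sum_{x,y}\left(v(x)-v(y)\right)^2. \tag{8}$$

We use the Scott–Zhang operator $\Pi$ [16] on a cell or on $\Omega$. It is linear, $(\Pi g)(x)$ depends only on $g$ on an element or element face containing $x$, and on every shape-regular mesh

$$|\Pi g|_1+\|(g-\Pi g)/h\|_0\lesssim|g|_1. \tag{9}$$

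For a given coarse face $F$, it can be chosen so that $\Pi g=g$ on $F$ whenever the trace of $g$ on $F$ is a finite element function.

### 3.2 Standard weights and constraints

The standard weights are diagonal, with

$$(Ew)(x)=\frac{\sum_{j:\,x\in\Omega_j}\rho_jw_j(x)}{\sum_{j:\,x\in\Omega_j}\rho_j}. \tag{10}$$

If all $\rho_i=1$, these are the counting weights of [12, Section 6.3]. We consider two sets of coarse dofs. In both, only objects that belong to more than one substructure and are not contained in $\partial\Omega$ are used.

- **(F)** The integral means over the coarse faces.
- **(E)** The integral means over the coarse edges and the values at the coarse vertices.

In both cases, a function in $\widetilde X$ with zero energy is constant on each cell, and the constants agree across faces. The boundary condition then makes it zero. So $a$ is positive definite on $\widetilde X$.

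### 3.3 The entropy of an edge

The fine mesh divides a coarse edge $e$ into $n_e$ *segments* $\sigma$. Put $h_e=|\sigma|$ on $\sigma$, so that $h_e\approx h$ on $e$. Define

$$\Lambda(e)=1+\max_J\sum_{\sigma\subset J}\frac{|\sigma|}{|J|}\log\frac{|J|}{|\sigma|}=1+\max_J\frac1{|J|}\int_J\log\frac{|J|}{h_e}\,ds, \tag{11}$$

where $J$ runs over the unions of consecutive segments of $e$. Let $\Lambda=\max_e\Lambda(e)$ and $n_E=\max_en_e$.

**Lemma 2** *It holds that $\Lambda(e)\le1+\log n_e$. If $h_e(s)\ge\varepsilon\operatorname{dist}(s,Z)$ on $e$, where $Z$ is a set of $k$ points and $0<\varepsilon\le1$, then also $\Lambda(e)\le2+\log(2k/\varepsilon)$.*

**Proof.** A probability distribution on at most $n_e$ points has entropy at most $\log n_e$. For the second claim, the points of $J$ within distance $|J|\exp(-t)$ of $Z$ have measure at most $2k|J|\exp(-t)$. So the mean of $\log^+(|J|/\operatorname{dist}(s,Z))$ over $J$ is at most

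$$\int_0^\infty\min\{1,2k\exp(-t)\}\,dt=1+\log2k.\qquad∎$$

## 4 Estimates on one cell

Fix a cell $T$ and one of its edges $e$, and put $\delta_e(x)=\operatorname{dist}(x,e)$.

### 4.1 A tree of intervals

Start with $e$, and halve every closed interval that contains a whole segment. Let $\mathcal D$ be the finite tree of all intervals so obtained, including $e$. Denote the parent of $J\ne e$ by $\hat J$. The leaves, denoted by $L$, partition $e$.

**Lemma 3** *For every leaf $L$ and every $J\in\mathcal D$,*

$$h\approx|L|\ \text{ on }L, \tag{12}$$

$$\mu(J):=\sum_{J'\in\mathcal D,\ J'\subseteq J}|J'|\lesssim\Lambda(e)\,|J|. \tag{13}$$

**Proof.** Either $J$ or its parent contains a segment, so $h\lesssim|J|$ on $J$ by (7). A leaf contains no segment, so it is covered by at most two adjacent segments. These have comparable lengths, hence $h\gtrsim|L|$ on $L$. This proves (12).

Let $J^*$ be the union of the segments that meet the interior of $J$. Then $|J|\le|J^*|\lesssim|J|$. Counting the ancestors of each leaf and using (12),

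$$\mu(J)=\sum_{L\subseteq J}|L|\left(1+\log_2\frac{|J|}{|L|}\right)\lesssim\int_{J^*}\left(1+\log\frac{|J^*|}{h_e}\right)ds\le\Lambda(e)|J^*|.\qquad∎$$

The tree gives a decomposition of $T$. Let $\zeta_1,\dots,\zeta_4$ be the barycentric coordinates of $T$, with $e$ joining vertices 1 and 2, and let

$$B=\{x\in T:\ \zeta_1<1/2,\ \zeta_2<1/2\}.$$

For $J\in\mathcal D$, let $T_J$ and $B_J$ be the images of $T$ and $B$ under the homothety with positive ratio that maps $e$ onto $J$. If $J$ has halves $J'$ and $J''$, then $T_J$ is the nonoverlapping union of $B_J$, $T_{J'}$, and $T_{J''}$. Hence $T$ is the nonoverlapping union of the sets $B_J$ with $J$ not a leaf and the sets $T_L$ with $L$ a leaf.

After scaling by $|J|^{-1}$, the sets $B_J$ and $T_J$ are images of two fixed convex bodies under affine maps of bounded distortion. The scaled Poincaré, trace, and extension inequalities therefore hold on them uniformly.

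Since $\delta_e\approx H_T(\zeta_3+\zeta_4)$ on $T$, homothety gives $\delta_e\approx\operatorname{dist}(\cdot,J)$ on $T_J$. On $B$, the numbers $1/2-\zeta_1$ and $1/2-\zeta_2$ are positive with sum $\zeta_3+\zeta_4$. It follows that $\delta_e(x)\approx|x-x_J|$ on $B_J$, where $x_J$ is the midpoint of $J$.

For $g\in H^1(T)$, let $b_J$ be the mean of $g$ over $B_J$. The boundaries of $B_J$ and $B_{\hat J}$ share a planar piece of area $\approx|J|^2$. For the half of $e$ at vertex 1, this piece is $\{\zeta_1=1/2,\ \zeta_2<1/4\}$. Compare both means with the mean over this piece, by the trace and Poincaré inequalities, and sum over $J$. Together with the Poincaré inequality on $T$, this gives

$$D:=\sum_{J\ne e}|J|(b_J-b_{\hat J})^2\lesssim|g|_{1,T}^2,\qquad|e|(b_e-\bar g_T)^2\lesssim|g|_{1,T}^2. \tag{14}$$

### 4.2 A Hardy inequality

**Lemma 4** *For every $g\in H^1(T)$,*

$$\int_T\frac{g^2}{(\delta_e+h)^2}\,dx\lesssim\Lambda(e)^2|g|_{1,T}^2+\Lambda(e)H_T\,\bar g_T^{\,2}. \tag{15}$$

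**Proof.** Extend $g$ from $B_J$ to $\mathbb R^3$ and apply the classical inequality $\int_{\mathbb R^3}v^2|x-x_J|^{-2}\le4\int_{\mathbb R^3}|\nabla v|^2$. With the Poincaré inequality, this gives

$$\int_{B_J}\frac{g^2}{\delta_e^2}\lesssim|g|_{1,B_J}^2+|J|^{-2}\|g\|_{0,B_J}^2\lesssim|g|_{1,B_J}^2+|J|b_J^2.$$

On $T_L$, (12) and (7) give $|L|\lesssim h+\operatorname{dist}(\cdot,L)\lesssim h+\delta_e$. Therefore

$$\int_{T_L}\frac{g^2}{(\delta_e+h)^2}\lesssim|L|^{-2}\|g\|_{0,T_L}^2\lesssim|g|_{1,T_L}^2+|L|b_L^2.$$

So the left side of (15) is at most $C(|g|_{1,T}^2+A)$, where $A=\sum_{J\in\mathcal D}|J|b_J^2$.

Write each $b_J^2$ as a telescoping sum over the ancestors of $J$, and exchange the order of summation:

$$A=\mu(e)b_e^2+\sum_{J\ne e}\mu(J)\left(b_J^2-b_{\hat J}^2\right).$$

Since $b_J^2-b_{\hat J}^2\le2|b_J|\,|b_J-b_{\hat J}|$, estimate (13) and the Cauchy–Schwarz inequality yield

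$$A\lesssim\Lambda(e)|e|b_e^2+\Lambda(e)\sqrt{AD}.$$

Hence $A\lesssim\Lambda(e)|e|b_e^2+\Lambda(e)^2D$, and (14) completes the proof. ∎

### 4.3 Edge and face estimates

**Lemma 5** *For every $g\in V_h(T)$, with the sum taken over the nodes of the closed edge $e$,*

$$\sum_{x\in e}h(x)\left(g(x)-\bar g_T\right)^2\lesssim\Lambda(e)^2|g|_{1,T}^2, \tag{16}$$

$$H_T(\bar g_e-\bar g_T)^2\lesssim\Lambda(e)|g|_{1,T}^2. \tag{17}$$

**Proof.** On an element containing a node $x\in e$, we have $\delta_e+h\approx h(x)$. So (16) follows from (8) and from Lemma 4 applied to $g-\bar g_T$.

For (17), let $U_L=\{x\in T_L:\operatorname{dist}(x,L)\le c|L|\}$. By (7) and (12), we can take $c$ so small that $h\approx|L|$ on $U_L$. The set $U_L$ is convex, contains $L$, and has volume $\approx|L|^3$.

Let $\omega_L$ be the union of the elements in $T$ that meet $U_L$. These have diameter $\approx|L|$. An element $\tau$ belongs to boundedly many $\omega_L$, because the corresponding leaves do not overlap, have length $\approx h_\tau$, and lie within distance $Ch_\tau$ of $\tau$.

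By an inverse inequality, the oscillation of $g$ on $U_L$ is at most $C|L|^{-1/2}|g|_{1,\omega_L}$. The Poincaré inequality on $T_L$ gives $|L|(\bar g_{U_L}-b_L)^2\lesssim|g|_{1,T_L}^2$. Thus

$$\sum_L|L|(\bar g_L-b_L)^2\lesssim|g|_{1,T}^2.$$

Now

$$|e|(\bar g_e-b_e)=\sum_L|L|(\bar g_L-b_L)+\sum_{J\ne e}|J|(b_J-b_{\hat J}).$$

The square of the right side is at most $C\left(|e|\,|g|_{1,T}^2+\mu(e)D\right)$. Estimates (13) and (14) give (17). ∎

**Lemma 6** *Let $F$ be a face of $T$, and let $g\in H^1(T)$ have a finite element trace on $F$. There is $z\in V_h(T)$, equal to $g$ at the nodes interior to $F$ and to zero at all other nodes of $\partial T$, such that*

$$|z|_{1,T}^2\lesssim\Lambda^2|g|_{1,T}^2+\Lambda H_T\,\bar g_T^{\,2}.$$

**Proof.** Number the barycentric coordinates so that $\zeta_4=0$ on $F$, and let $\zeta_*=\min\{\zeta_1,\zeta_2,\zeta_3\}$. Put $\theta=\zeta_*/(\zeta_*+\zeta_4)$, with $\theta=0$ on $\partial F$. Then $\theta=1$ in the interior of $F$ and $\theta=0$ on the rest of $\partial T$.

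With $\delta=\operatorname{dist}(\cdot,\partial F)$, we have $0\le\theta\le1$ and

$$|\nabla\theta|\lesssim\frac1{H_T(\zeta_*+\zeta_4)}\lesssim\frac1\delta.$$

So the oscillation of $\theta$ on an element $\tau$ is at most $Ch_\tau/(\delta(x)+h(x))$ for every $x\in\tau$.

Let $g_h=\Pi g$ with $g_h=g$ on $F$, and let $z$ be the nodal interpolant of $\theta g_h$. It has the required nodal values. For nodes $x,y$ of an element, write

$$z(x)-z(y)=\theta(x)\left(g_h(x)-g_h(y)\right)+\left(\theta(x)-\theta(y)\right)g_h(y).$$

Then (8) and (9) give

$$|z|_{1,T}^2\lesssim|g_h|_{1,T}^2+\int_T\frac{g_h^2}{(\delta+h)^2}\lesssim|g|_{1,T}^2+\int_T\frac{g^2}{(\delta+h)^2}.$$

Since $\delta$ is the minimum of $\delta_e$ over the three edges of $F$, Lemma 4 applies. ∎

## 5 Condition number bounds

### 5.1 The upper bound

**Theorem 7** *Assume the setting of Section 3.1 and the weights (10). Suppose that either the coarse dofs include (F) and all $\rho_i=1$, or the coarse dofs include (E) and the $\rho_i>0$ are arbitrary. Then*

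$$\kappa\le\lambda_{\max}\le C\Lambda^2\le C(1+\log n_E)^2,$$

*where $C$ depends only on $\gamma$, $\beta$, and $p$.*

**Remark 8** Let all cells have size $\approx H$. Refine a quasi-uniform mesh of size $h_0\le H$ through $\nu$ levels toward a point $z$, so that $h(x)\approx\min\{h_0,\ |x-z|+2^{-\nu}h_0\}$. Apply Lemma 2 with $\varepsilon\approx h_0/H$ and with $Z$ consisting of the point of $e$ nearest to $z$. This gives $\kappa\le C(1+\log(H/h_0))^2$ for all $\nu$. With the smallest element size, (1) would give $C(1+\nu+\log(H/h_0))^2$.

**Remark 9** The constant does not depend on the number of neighbors of a substructure. The constraints are integral means. Unweighted averages of nodal values can be very different functionals on a graded mesh, and no claim is made for them.

**Proof of Theorem 7.** Let $w\in\widetilde X$. For a cell $T$ of substructure $i$, let $w_T=w_i|_T$, $\rho_T=\rho_i$, and let $c_T$ be the mean of $w_T$ over $T$. Put

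$$\rho_{TT'}=\min\{\rho_T,\rho_{T'}\},\qquad\mathcal E_T=\sum_{T'\cap T\ne\emptyset}\rho_{T'}|w_{T'}|_{1,T'}^2.$$

Then $\sum_T\mathcal E_T\lesssim|w|_a^2$. We first show that

$$\rho_{TT'}H_T(c_T-c_{T'})^2\lesssim\Lambda\,\mathcal E_T \tag{18}$$

if $T$ and $T'$ share a vertex in case (F), or an edge in case (E).

In case (F), join $T$ to $T'$ by a bounded chain of cells containing the common vertex, with consecutive cells sharing a face. On each such face the two traces have the same mean, by a constraint or by continuity within a substructure. So (18) follows from the inequality $H_T(\bar g_F-\bar g_T)^2\lesssim|g|_{1,T}^2$, applied on each cell of the chain.

In case (E), the means of $w_T$ and $w_{T'}$ over the common edge agree, by a constraint, by continuity, or by the boundary condition. So (18) follows from (17).

Next we correct $w_T$ on the faces. Let $F=T\cap T'$ be a face between different substructures, and let $\Phi:T\to T'$ be the affine bijection that fixes $F$ pointwise. Its derivative and the inverse of its derivative are bounded. The function $g=w_{T'}\circ\Phi-w_T$ has trace $w_{T'}-w_T$ on $F$ and mean $c_{T'}-c_T$ over $T$. Let $z_F$ be the function given by Lemma 6 for this $g$. By (18),

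$$\rho_T\left|\frac{\rho_{T'}}{\rho_T+\rho_{T'}}z_F\right|_{1,T}^2\le\rho_{TT'}|z_F|_{1,T}^2\lesssim\Lambda^2\mathcal E_T. \tag{19}$$

For the edges, let $z_0\in V_h(T)$ equal $Ew-w_T$ at the nodes on the closed edges of $T$, and zero at the other nodes. At an edge node, (10) and convexity give

$$\rho_Tz_0(x)^2\le\sum_{T'\ni x}\rho_{TT'}\left(w_{T'}(x)-w_T(x)\right)^2.$$

In case (E), the right side vanishes if $x$ is a coarse vertex. So (18) applies to every nonzero term in both cases. By conformity, $x$ also lies on an edge of each $T'$ in the sum. Write

$$w_{T'}-w_T=(w_{T'}-c_{T'})+(c_{T'}-c_T)-(w_T-c_T).$$

Using (8), (16), (18), and $\sum_{x\in e}h(x)\lesssim H_T$, we obtain

$$\rho_T|z_0|_{1,T}^2\lesssim\rho_T\sum_xh(x)z_0(x)^2\lesssim\Lambda^2\mathcal E_T. \tag{20}$$

Finally, define $v$ on each cell by

$$v|_T=w_T+z_0+\sum_F\frac{\rho_{T'}}{\rho_T+\rho_{T'}}z_F,$$

where the sum is over the faces of $T$ between different substructures. Then $v=Ew$ at all nodes of $\partial T$. Hence $v\in V_h$, and $v$ has the interface values of $Ew$. By the minimal energy property, (19), and (20),

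$$|\bar Ew|_a^2\le|v|_a^2\lesssim\Lambda^2|w|_a^2.$$

Theorem 1 and Lemma 2 complete the proof. ∎

### 5.2 Lower bounds

Call a coarse edge *interior* if it is not contained in $\partial\Omega$. The next theorem allows all weights and constraints of Section 2.1, including deluxe weights and constraints computed from eigenproblems [15].

**Theorem 10** *Assume the setting of Section 3.1, with every substructure a single cell and all $\rho_i=1$. Let the weights and constraints be arbitrary subject to Section 2.1. Let $e$ be an interior coarse edge, and let $q$ be the total number of rows of the matrices $C_i$ of the cells containing $e$. Then*

$$\lambda_{\max}\ge c\,\frac{\Lambda(e)^2}{(1+q)^2}.$$

**Proof.** Since $\lambda_{\max}\ge1$, we may assume that $\Lambda(e)$ exceeds a large constant. Let $T_1,\dots,T_k$ be the cells containing $e$. Then $3\le k\lesssim1$. We localize to a piece of $e$, construct test functions there, and split them among these cells.

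*Localization.* Let $J_0$ attain the maximum in (11). Cut $J_0$ at the points at distance $2^{-j}|J_0|$, $j\ge1$, from either end. Then divide each piece into $\nu$ equal parts, with $\nu$ fixed below. Each part $J$ is at distance at least $\nu|J|$ from the ends of $e$, and

$$\sum_J|J|\log(|J_0|/|J|)\le(C+\log\nu)|J_0|.$$

So one part $J$, of length $r_0$, satisfies

$$\frac1{r_0}\int_J\log\frac{r_0}{h}\,ds\ge\Lambda(e)-C-\log\nu\ge\frac{\Lambda(e)}2, \tag{21}$$

if $\Lambda(e)$ is large. In particular, $h\le r_0$ at some point of $J$.

Use cylindrical coordinates $(r,\vartheta,s)$ about $e$, and let $U=\{r<r_0,\ \operatorname{dist}(s,J)<r_0\}$. In the open ball $\mathcal B$ of radius $c\nu r_0$ about the midpoint of $J$, the cells $T_i$ coincide with $k$ wedges that fill $\mathcal B$. For large $\nu$ we have $U\subset\mathcal B$, and (7) gives $h\lesssim r_0$ on $U$ with a constant independent of $\nu$. We can therefore fix $\nu$, depending only on $\gamma$, so that $\mathcal B$ contains all elements meeting $U$ and all elements touching those. Put

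$$Q(v)=\int_U\frac{v^2}{(r+h)^2}\,dx.$$

*Test functions.* On the axis of $U$, let $\eta(s)=h(s)+\operatorname{dist}(s,J)$. In $U$, let $u=r+\eta(s)$. Then $|\nabla u|\lesssim1$, $r+h\lesssim u$, and $u\ge r_0$ on $\partial U$. For $t\ge0$, let

$$\Theta(t)=\left|\{s:\ \eta(s)<r_0\exp(-t)\}\right|.$$

This function is nonincreasing and at most $3r_0$. By (21),

$$\int_0^\infty\Theta\,dt=\int\log^+(r_0/\eta)\,ds\ge r_0\Lambda(e)/2.$$

Put $\ell=\Lambda(e)/13$. There is $t_0\in\{0,\ell,2\ell,\dots\}$ with $\Theta(t_0+\ell)\ge\Theta(t_0)/2>0$. Indeed, otherwise $\Theta(j\ell)\le3r_02^{-j}$ for all $j$, and the integral would be at most $6r_0\ell<r_0\Lambda(e)/2$.

Let $f\ne0$ be a linear combination of the functions $\sin(2\pi j(t-t_0)/\ell)$, $j=1,\dots,q+1$, on $[t_0,t_0+\ell/2]$, extended by zero. Then $\|f'\|_0\le2\pi(q+1)\ell^{-1}\|f\|_0$. Define $\phi=f(\log(r_0/u))$ in $U$ and $\phi=0$ elsewhere. This function is Lipschitz.

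Using $r\le u$ and substituting $t=\log(r_0/u)$,

$$|\phi|_1^2\lesssim\iint_{u>\eta(s)}f'\!\left(\log\frac{r_0}u\right)^2\frac{du}u\,ds=\int f'(t)^2\Theta(t)\,dt\le\Theta(t_0)\|f'\|_0^2.$$

Where $u>2\eta(s)$, we have $r>u/2$. We may assume $\ell/2\ge\log2$, so the same substitution gives

$$Q(\phi)\gtrsim\int f(t)^2\,\Theta(t+\log2)\,dt\ge\Theta(t_0+\ell)\|f\|_0^2>0.$$

Consequently $\phi\ne0$, and

$$Q(\phi)\gtrsim\frac{\Lambda(e)^2}{(1+q)^2}|\phi|_1^2. \tag{22}$$

*Functions that vanish on a face.* Let $F\supset e$ be a coarse face, and let $v\in V_h$ vanish at all nodes of $F\setminus e$. We claim that

$$Q(v)\lesssim|v|_1^2. \tag{23}$$

Put $v'=\sum_{x\in e}v(x)\varphi_x$. Each node of $e$ lies in an element with a vertex in $F\setminus e$. So (8) gives

$$|v'|_1^2+\|v'/h\|_0^2\lesssim\sum_{x\in e}h(x)v(x)^2\lesssim|v|_1^2.$$

The function $v-v'$ vanishes on $F$, and every circle in $U$ around the axis meets $F$. The Poincaré inequality on these circles gives $\int_U(v-v')^2r^{-2}\lesssim|v-v'|_1^2$. This proves (23).

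*Splitting.* The function $\phi_h=\Pi\phi$ depends linearly on $f$ and is supported in $\mathcal B$. Since $f$ ranges over a space of dimension $q+1$, we can choose $f\ne0$ with $C_iR_i\phi_h=0$ for $i=1,\dots,k$.

Let $w^i\in X$ have $i$-th component $R_i\phi_h$ and all other components zero. Then $w^i\in\widetilde X$ and $\sum_iw^i=\phi_h$. By (3),

$$\phi_h=v_0+v_1+\dots+v_k,\qquad v_0=P\phi_h,\quad v_i=\bar Ew^i.$$

By (5) and (9), $|v_i|_1^2\lesssim\lambda_{\max}|\phi|_1^2$ for $i=0,\dots,k$.

The function $v_0$ vanishes on all coarse faces. For $i\ge1$, because $k\ge3$, there is a coarse face $F\supset e$ with $F\cap T_i=e$. Whatever $W_i$ is, $Ew^i$ vanishes at the nodes outside $T_i$, and $I-P$ does not change interface values. So $v_i$ vanishes at the nodes of $F\setminus e$. Thus (23) applies to every $v_i$, and (9) gives

$$Q(\phi)\lesssim Q(\phi_h)+|\phi|_1^2\lesssim\lambda_{\max}|\phi|_1^2.$$

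Comparison with (22) proves the theorem. ∎

Let $\Lambda_\circ$ be the maximum of $\Lambda(e)$ over the interior coarse edges, or 1 if there are none.

**Theorem 11** *Assume the setting of Section 3.1, with every substructure a single cell and all $\rho_i=1$. Use the weights (10) and the coarse dofs (F), (E), or both. Then*

$$c\Lambda_\circ^2\le\kappa\le C\Lambda^2.$$

**Remark 12** Thus $\kappa\approx\Lambda^2$ whenever the largest entropy is attained, up to a constant factor, on an interior edge. We prove no lower bound from edges on the Dirichlet boundary.

**Proof of Theorem 11.** The upper bound is Theorem 7. Let $e$ be an interior edge. If $n_e\le2$, then $\Lambda(e)^2\lesssim1\le\kappa$. Otherwise, since $q\lesssim1$ in Theorem 10, it suffices to show that $\lambda_{\min}\lesssim1$.

Choose a segment whose endpoints $x,y$ are interior to $e$, and let $\langle\psi,v\rangle=v(x)-v(y)$. Both nodes belong to the same $k$ cells, so

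$$\langle\psi,\bar Ew\rangle=\frac1k\sum_{i=1}^k\left(w_i(x)-w_i(y)\right).$$

By (5) and (8), $\langle\psi,M\psi\rangle\lesssim1/h(x)$. Testing with $(I-P)\varphi_x$ gives $\langle\psi,S^{-1}\psi\rangle\ge|\varphi_x|_a^{-2}\gtrsim1/h(x)$. Hence $\lambda_{\min}\le\langle\psi,M\psi\rangle/\langle\psi,S^{-1}\psi\rangle\lesssim1$. ∎

## 6 Substructures for bisection meshes

So far the coarse mesh was given. We now construct it, and the substructures, from an adaptively refined mesh.

Fix a conforming tetrahedral mesh $\mathcal T_0$ of $\Omega$ that satisfies the matching condition of Stevenson [17, Section 4]. A *bisection mesh* is a conforming mesh obtained from $\mathcal T_0$ by the bisection rule of [17]. In this section, constants may also depend on $\mathcal T_0$. We use the following facts from [17, Sections 4 and 5].

- Bisection meshes are uniformly shape regular.
- For a tetrahedron $T$ of a bisection mesh, there is a smallest conforming refinement in which $T$ is bisected. Every tetrahedron $T'$ newly created in it satisfies
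$$H_T\lesssim H_{T'},\qquad\operatorname{dist}(T,T')\lesssim H_{T'}. \tag{24}$$

The construction uses the farthest point ordering of Gonzalez [9]. The grouping of consecutive scales is related to the treatment of point clusters in quadtree meshing [3].

**Theorem 13** *Let $\mathcal T_h$ be a bisection mesh with $n$ elements, let $1\le m\le n$, and suppose that $|\xi|^2\le\xi^T\alpha\xi\le\beta|\xi|^2$ a.e. in $\Omega$. There are a coarse mesh and at most $2n/m$ substructures, each with at most $Cm$ elements, such that (F) consists of at most $Cn/m$ coarse dofs, and BDDC with these dofs and counting weights satisfies*

$$\kappa\le C(1+\log m)^2.$$

*The constant depends only on $\mathcal T_0$, $\beta$, and $p$.*

**Remark 14** These are the orders that [12, Theorem 9] gives on a quasi-uniform mesh with $m\approx(H/h)^3$. Here the substructures need not be connected, and the number of coarse dofs is bounded in total rather than per substructure.

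**Proof of Theorem 13.** Call a tetrahedron of $\mathcal T_0$, or one of its descendants, *heavy* if it contains more than $m$ elements of $\mathcal T_h$. The minimal heavy tetrahedra do not overlap. Let $Z$ consist of one interior point of each, or of one arbitrary point of $\Omega$ if there are none. Then $Z$ has $k\le n/m$ points, and it meets every heavy tetrahedron.

*The coarse mesh.* Start from $\mathcal T_0$. While the current mesh has a heavy tetrahedron, pass to the smallest conforming refinement in which it is bisected. By minimality, $\mathcal T_h$ refines every mesh in this sequence, so the process ends with a mesh $\mathcal T_H$.

Every cell of $\mathcal T_H$ contains at most $m$ elements. An element has at most one edge on a given line, so $n_E\le m$. Theorem 7 therefore gives the bound on $\kappa$ for every grouping of the cells into substructures. Moreover,

$$\operatorname{dist}(T,Z)\lesssim H_T\qquad\forall T\in\mathcal T_H. \tag{25}$$

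This is trivial for cells of $\mathcal T_0$, and follows from (24) for the others.

*Labels and levels.* Order $Z$ so that each $z_j$ is a point farthest from $\{z_1,\dots,z_{j-1}\}$. Let $d_j$ be its distance from that set, with $d_1=\infty$. The sequence $d_j$ is nonincreasing. For any $d>0$, every point of $Z$ is within distance $d$ of some $z_j$ with $d_j\ge d$. By (25), we can thus give each cell a *label* $j=j(T)$ such that

$$d_j\ge H_T,\qquad\operatorname{dist}(T,z_j)\lesssim H_T. \tag{26}$$

Call $\lfloor\log_2H_T\rfloor$ the *level* of $T$. By (26) and a comparison of volumes, boundedly many cells have a given label and level. Together they contain at most $Cm$ elements.

*The substructures.* For each label, collect its cells level by level in increasing order. Close the current group, and start a new one, when a completed level brings its size to at least $m$ elements. The nonempty groups are the substructures. Each has at most $Cm$ elements, and for each label at most one has fewer than $m$. Hence $N\le n/m+k\le2n/m$.

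It remains to count the faces $T\cap T'$ between different substructures. Recall that $H_T\approx H_{T'}$.

Suppose first that $j=j(T)>j(T')=j'$. By (26),

$$H_T\le d_j\le|z_j-z_{j'}|\lesssim H_T.$$

So $j$ determines the level of $T$ up to a bounded number of choices. There are thus at most $Ck$ such faces.

Suppose now that the labels agree, and that $T$ belongs to the earlier group. The levels of $T$ and $T'$ differ by at most $C$, so the level of $T$ is within $C$ of the highest level in its group. There are thus at most $CN$ such faces.

The total is at most $C(k+N)\le Cn/m$. ∎
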